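\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mrank}{\mathcal{M}_{\mathrm{rank}}}
\newcommand{\Mmix}{\mathcal{M}_{\mathrm{mix}}}

\title{Two-Sample Testing with One Comparison per Pair\\ and the Role of Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise-comparison data often contain at most one comparison of each pair of items. Rastogi, Balakrishnan, Shah and Singh showed that two-sample testing on such data is impossible without assumptions, whereas two comparisons per pair of $d$ items give a squared critical radius of order $1/d$. We ask how much of this rate is recovered by assuming that every respondent has a ranking of the items. This is their marginal probability based model, also known as the random utility model. We prove that with one comparison per pair, the squared critical radius is of order exactly $(\log d/d)^{2/3}$. The logarithm in the lower bound comes from a recursive construction of mixtures of rankings with a flat spectrum. It disappears for mixtures of BTL or Thurstone models with bounded weights, where the rate is $d^{-2/3}$. More generally, we find the minimax rates of these models, up to constant factors, for every i.i.d.\ random design with a bounded number of comparisons per pair. In a round robin under the random utility model, repetition does not improve the rate until about $(d/\log d)^{4/3}$ pairs are repeated. A single cubic-time test attains all of these rates.
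\end{abstract}

\section{Introduction}

In many sources of pairwise-comparison data, two items rarely meet more than once. In a single round-robin tournament, every pair of players has exactly one game. In crowdsourcing and peer grading, the budget is usually far smaller than the number of pairs, and it is natural to spend it on distinct pairs. In each of these settings one may wish to know whether two data sets, coming from two seasons or two groups of respondents, are governed by the same probabilities.

\citet{rastogi} formulated this two-sample problem and gave a test for it. With $d$ items and $k\ge2$ comparisons per pair, their test detects a mean squared difference of order $1/(kd)$ between the two probability matrices, which is optimal in the absence of assumptions. However, their statistic ignores every pair that is compared only once. They also proved that with $k=1$ and no assumptions, even a difference of constant size cannot be detected.

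This negative result uses probability matrices that cannot arise from a population of respondents who each have a ranking of the items. Such populations are described by the marginal probability based model of the same paper, which we call the \emph{ranking model}. It is therefore natural to hope that under the ranking model, the rate $1/d$ extends to $k=1$. In this paper we show that it does not, and we find the rate that takes its place.

\paragraph{Contributions.} Our results are listed below and summarized in Table~\ref{tab}.
\begin{itemize}
\item First, we prove that under the ranking model with one comparison per pair, every test needs a mean squared difference of order $(\log d/d)^{2/3}$. The bound is information-theoretic, and it continues to hold if moderate stochastic transitivity (MST) is also assumed.
\item Second, we construct the example responsible for the logarithm. The sign matrix of a ranking has trace norm of order $d\log d$, spread evenly over singular values of many different sizes. We show that averaging over rankings and sign changes can concentrate this mass on singular values of essentially one size.
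\item Third, we show that a test based on signed four-cycles matches the lower bound up to a constant factor. The same test is optimal for mixtures of Bradley--Terry--Luce (BTL) or Thurstone models with bounded weights, where the rate is $d^{-2/3}$.
\item Finally, we quantify the value of repetition. For bounded random designs, the minimax rate depends only on the number of opponents per item and the number of repeated pairs.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Model & One comparison per pair & Bounded random design & Lower bound\\
\hline
Model-free, WST, MST & $1$ & $n^{-1}+\min\{1,\,R^{-1/2}\}$ & Prop.~\ref{prop:mst}\\
\hline
Ranking (with or without MST) & $(\log d/d)^{2/3}$ & $n^{-1}+\min\{(\log n/n)^{2/3},\,R^{-1/2}\}$ & Thm.~\ref{thm:rank}\\
\hline
Mixed BTL or Thurstone & $d^{-2/3}$ & $n^{-1}+\min\{n^{-2/3},\,R^{-1/2}\}$ & Thm.~\ref{thm:mix}\\
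\hline
\end{tabular}
\caption{The squared critical radius, up to constant factors. Each item meets about $n$ distinct opponents, and about $R/2$ pairs are compared more than once; see \eqref{eq:design}. All upper bounds are from Theorem~\ref{thm:upper}. The model-free entry for one comparison per pair is due to \citet{rastogi}.}
\label{tab}
\end{table}

\paragraph{Related literature.}
For the ranking model with one comparison per pair, the results of \citet{rastogi} give the lower bound $d^{-3/2}$, because the model contains BTL. They give no upper bound. We are not aware of a later determination of this rate.

The closest work concerns random graphs. \citet{ghosh} showed that with one graph per population, separation in Frobenius norm cannot be tested, while separation in operator norm can. In our problem, an operator-norm test and a trace-norm bound lead to the rate $d^{-1/2}$ up to logarithms. The four-cycle statistic that we use is that of \citet{jin}, who proved it optimal for comparing two networks with a fixed number of communities. It belongs to the family of signed cycle counts studied by \citet{bubeck}. Our matrices can have full rank, and so need a different analysis.

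Our hard instances are latent-space graphs whose latent dimension is smaller than the number of vertices. Following \citet{liu}, \citet{mao} showed that for smooth inner-product kernels on $d$ vertices, the geometry becomes undetectable at latent dimension $d^{3/4}$. They also observed that one-bit observations make detection harder than Gaussian ones, which parallels the gap between $k=1$ and $k=2$ here. \citet{gobel} obtained detection thresholds for noisy bipartite geometric graphs, where signed four-cycles play a central role. We need a bound that is sharp up to constants for a kernel that changes with $d$, and we prove it directly. Our proof combines the conditional second moment method \citep{ingster} with the decomposition of a likelihood ratio by degree \citep{kunisky}.

The logarithmic growth of the trace norm of a triangular matrix, and the dyadic decomposition that bounds it, are classical \citep{kwapien}. We have not seen the flat-spectrum construction of Theorem~\ref{thm:flat} elsewhere. \citet{aiyer} study the need for repeated comparisons in a different problem, that of ranking by average utility in a heterogeneous population.

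\paragraph{Organization.}
Section~\ref{sec:setup} sets up the problem and the models. Section~\ref{sec:main} presents the test, the lower bounds and the example, together with proof sketches. Section~\ref{sec:proofs} contains the complete proofs, and Section~\ref{sec:disc} discusses open problems.

\section{Background and problem formulation}
\label{sec:setup}

We work in the symmetric, random-design setting of \citet{rastogi}.

\subsection{Problem statement}

There are $d$ items and two unknown matrices $P,Q\in[0,1]^{d\times d}$ with $p_{ij}+p_{ji}=q_{ij}+q_{ji}=1$ for all $i,j$. A comparison of $i$ and $j$ is won by $i$ with probability $p_{ij}$ in the first population and $q_{ij}$ in the second, independently of everything else. Each pair $i<j$ is compared $k^p_{ij}$ times in the first population and $k^q_{ij}$ times in the second. These counts are observed, and are drawn i.i.d.\ from a known distribution $\cD$ on the non-negative integers. For $K\sim\cD$, define
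\begin{equation}
a=\Pr(K\ge1),\qquad b=\Pr(K\ge2),\qquad n=ad,\qquad R=bd^2.
\label{eq:design}
\end{equation}
We assume $n\ge2$ throughout, and set $R^{-1/2}=\infty$ if $R=0$. One comparison per pair corresponds to $n=d$ and $R=0$. The design is \emph{$k$-bounded} if $K\le k$ almost surely.

\paragraph{Hypothesis test.} For a class $\cM$ containing $P$ and $Q$, and for $\epsilon>0$, we test
\begin{equation}
H_0:\ P=Q\qquad\text{against}\qquad H_1:\ \tfrac1d\|P-Q\|_F\ge\epsilon .
\label{eq:test}
\end{equation}

\subsection{Risk and critical radius}

The risk of a test is its largest Type I error over $H_0$ plus its largest Type II error over $H_1$, where the latter is zero if $H_1$ is empty. Both errors average over the design. The critical radius $\epsilon_\cM$ is the infimum of those $\epsilon$ for which some test has risk at most $1/3$.

We write $\|A\|_q$ for the $\ell_q$ norm of the singular values of a matrix $A$. Thus $\|A\|_1$ is the trace norm and $\|A\|_2=\|A\|_F$. The operator norm is $\|A\|_\op$. The letters $c$ and $C$ denote positive absolute constants that may differ between occurrences.

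\subsection{Models}

For a ranking $\pi$ of a finite set, let $S_\pi(i,j)$ equal $1$ if $i$ is ranked above $j$, $-1$ if it is ranked below, and $0$ if $i=j$. Let $\cK$ be the convex hull of the matrices $S_\pi$ over all rankings of $[d]$. Reversing a ranking negates its matrix, so $\cK=-\cK$.

\begin{itemize}
\item \emph{Ranking model} $\Mrank$: there is a distribution over rankings under which $i$ is above $j$ with probability $p_{ij}$, for all $i\ne j$. Equivalently, $2P-\mathbf{1}\mathbf{1}^\top\in\cK$. Each comparison is made by a fresh respondent. This is the marginal probability based model of \citet{rastogi} for sets of size two, and the binary random utility model of \citet{block}.
\item \emph{Mixed BTL or Thurstone model} $\Mmix$: the convex hull of the matrices $(f(w_i-w_j))_{i,j}$ with $\sum_iw_i=0$ and $\|w\|_\infty\le1$. Here $f$ is fixed to be either the logistic function or the standard Gaussian distribution function.
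\item \emph{Weak and moderate stochastic transitivity}: under WST, the items can be ordered so that $p_{ij}\ge1/2$ whenever $i$ precedes $j$. Under MST, in addition, $p_{il}\ge\min\{p_{ij},p_{jl}\}$ whenever $i$ precedes $j$ and $j$ precedes $l$.
\end{itemize}
The model-free class imposes no restriction. BTL and Thurstone matrices arise by ranking independent Gumbel or Gaussian utilities, so $\Mmix\subset\Mrank$.

\section{Main results}
\label{sec:main}

We begin with the test, and then show that its guarantee cannot be improved.

\subsection{Test and guarantees}

Let $X^{(t)}_{ij}$ be $1/2$ if $i$ wins its $t$-th comparison with $j$ in the first population, $-1/2$ if it loses, and $0$ if there is no such comparison. Define $Y^{(t)}_{ij}$ in the same way for the second population.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} Two-sample test with few or no repeated comparisons.

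\textbf{Input:} The outcomes $X^{(1)},X^{(2)},Y^{(1)},Y^{(2)}$ and the design parameters $a,b$.

\textbf{Test statistics:} With $\widehat\Delta=(X^{(1)}-Y^{(1)})/a$, compute
\begin{align*}
T_4&=\sum_{i,j,l,m\ \text{distinct}}\widehat\Delta_{ij}\widehat\Delta_{jl}\widehat\Delta_{lm}\widehat\Delta_{mi},\\
T_2&=\sum_{i\ne j}\bigg(\frac{X^{(1)}_{ij}X^{(2)}_{ij}+Y^{(1)}_{ij}Y^{(2)}_{ij}}{b}-\frac{2X^{(1)}_{ij}Y^{(1)}_{ij}}{a^2}\bigg)\qquad(\text{only if }b>0).
\end{align*}
\textbf{Output:} Reject the null if $T_4\ge10d^2/a^2$ or $T_2\ge10d^2(n^{-1}+R^{-1/2})$.
\end{minipage}}
\end{center}

The statistic $T_2$ is an unbiased estimate of $\|P-Q\|_F^2$, in the spirit of the statistic of \citet{rastogi}. The statistic $T_4$ needs no repeated pairs, and identity \eqref{eq:cycles} below computes it in time $O(d^3)$. The test does not depend on the model.

\begin{theorem}
\label{thm:upper}
Consider the testing problem \eqref{eq:test} with any design $\cD$. Let $\psi=(\log n/n)^{2/3}$ if $\cM=\Mrank$, let $\psi=n^{-2/3}$ if $\cM=\Mmix$, and let $\psi=1$ in the model-free setting. There is a constant $C$ such that Algorithm 1 has risk at most $1/3$ whenever
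\[
\epsilon^2\ge C\Big(\frac1n+\min\Big\{\psi,\frac1{\sqrt R}\Big\}\Big).
\]
\end{theorem}

\paragraph{Proof sketch for Theorem~\ref{thm:upper}.}
Take one comparison per pair and let $\Delta=P-Q$. The statistic $T_4$ has mean close to $\|\Delta\|_4^4$, and its standard deviation under the null is $O(d^2)$. By H\"older's inequality, every matrix satisfies
\begin{equation}
\|A\|_F^6\le\|A\|_1^2\,\|A\|_4^4 .
\label{eq:holder}
\end{equation}
Under the ranking model, $\|\Delta\|_1=O(d\log d)$. Hence $\|\Delta\|_4^4\gg d^2$ as soon as $\epsilon^6\gg(\log d)^2/d^2$. The complete proof is in Section~\ref{sec:pfupper}.

\subsection{Converse results and the role of repetition}

\paragraph{Lower bound for the ranking model.} Our main result shows that every part of the rate in Theorem~\ref{thm:upper} is necessary, including the logarithm.

\begin{theorem}
\label{thm:rank}
Consider the testing problem \eqref{eq:test} with a $k$-bounded design. Let $\cM$ be the ranking model, or its intersection with the MST class. There is a constant $c>0$ such that
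\[
\epsilon_\cM^2\ge\frac{c}{k^2}\Big(\frac1n+\min\Big\{\Big(\frac{\log n}{n}\Big)^{2/3},\frac1{\sqrt R}\Big\}\Big).
\]
In particular, with one comparison per pair, $\epsilon_\cM^2$ is of order $(\log d/d)^{2/3}$.
\end{theorem}

We note two consequences of Theorems~\ref{thm:upper} and~\ref{thm:rank}. First, if no pair is repeated, testing at a small radius $\epsilon$ takes order $d\log(1/\epsilon)/\epsilon^3$ comparisons in total, provided there are that many pairs. If every sampled pair is compared twice, order $d/\epsilon^2$ comparisons suffice. Second, adding random rematches to a round robin leaves the rate unchanged until their number reaches order $(d/\log d)^{4/3}$.

\paragraph{Lower bound for mixed BTL and Thurstone models.} The exponent $2/3$ is already forced by these smooth models.

\begin{theorem}
\label{thm:mix}
Consider the testing problem \eqref{eq:test} with a $k$-bounded design and $\cM=\Mmix$. There is a constant $c>0$ such that
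$\epsilon_\cM^2\ge ck^{-2}\big(n^{-1}+\min\{n^{-2/3},R^{-1/2}\}\big)$.
\end{theorem}

\paragraph{Lower bound for MST, WST and model-free classes.} On their own, weak and moderate transitivity do not make up for a lack of repetition.

\begin{proposition}
\label{prop:mst}
Consider the testing problem \eqref{eq:test} with a $k$-bounded design, where $\cM$ is the MST, WST or model-free class. There is a constant $c>0$ such that
$\epsilon_\cM^2\ge ck^{-2}\big(n^{-1}+\min\{1,R^{-1/2}\}\big)$.
\end{proposition}

For bounded designs, the conditions in Corollary 2 of \citet{rastogi} keep $b$ bounded away from zero and give the rate $1/n$. Our results show exactly how far these conditions can be weakened. In each of our models, as $n\to\infty$, the rate $1/n$ is attainable if and only if $b$ is at least of order $a^2$.

\paragraph{Mixtures of rankings with a flat spectrum.}
Inequality \eqref{eq:holder} is tight when the nonzero singular values are equal. The $j$-th singular value of $S_\pi$ is of order $d/j$ for $j\le d/2$, so for a single ranking the inequality loses a factor $\log^2d$. One might therefore expect the logarithm in Theorem~\ref{thm:upper} to be removable. The following example is the reason it is not.

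Call a matrix $M$, indexed by a finite set $\Omega$ of size $s$, a \emph{signed ranking mixture} if there are a random sign vector $u\in\{\pm1\}^\Omega$ and a random ranking $\pi$ of $\Omega$, possibly dependent, such that for all $x,y\in\Omega$,
\begin{equation}
\E[u(x)u(y)]=\ind\{x=y\}\qquad\text{and}\qquad M(x,y)=\E[u(x)u(y)S_\pi(x,y)].
\label{eq:srm}
\end{equation}
For any nonzero $s\times s$ matrix, define
\[
\Gamma(M)=\frac{\|M\|_F^6}{s^2\,\|M\|_4^4}.
\]

\begin{theorem}
\label{thm:flat}
For every integer $h\ge0$, there is a signed ranking mixture $M$ of size $s\le2^{5\cdot4^h}$ such that $\|M\|_F^2\ge s$ and $\Gamma(M)\ge e^{-62}\,16^h$. In particular, $\Gamma(M)\ge c\log^2s$.
\end{theorem}

This is the largest possible order. By \eqref{eq:holder} and the trace-norm bound \eqref{eq:rows} below, every signed ranking mixture has $\Gamma(M)\le C\log^2s$. In contrast, $\Gamma(S_\pi)$ is bounded by a constant.

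\subsubsection{Proof sketches for Theorem~\ref{thm:rank} and Theorem~\ref{thm:flat}}

\emph{The example} (Section~\ref{sec:pfflat}). We alternate two operations. A lexicographic product adds the eigenvalues of four copies of a matrix. If most eigenvalues are near zero, there is little cancellation in this sum, and $\Gamma$ grows by a factor close to $16$. A hashing step then multiplies the eigenvalues by an independent variable that is usually near zero, which prepares the next product. The losses in $\Gamma$ are summable over the rounds, while $\log s$ grows by a factor of about four per round.

\emph{The lower bound} (Section~\ref{sec:pflower}). We split the items into two groups and perturb only the probabilities between the groups. The perturbation is the entrywise product of a random blow-up of $M$ and the Gram matrix of random sign vectors. The size of $M$ is a small power of $n$, which is enough to give $\Gamma(M)\ge c\log^2n$. After we exclude a rare event, the part of the likelihood ratio of degree above $n^{3/4}$ is negligible. The remaining part is a sum over multigraphs, in which only double edges and four-cycles contribute. These correspond to the two statistics of Algorithm 1.

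\section{Proofs}
\label{sec:proofs}

Section~\ref{sec:pfupper} proves the upper bound, Section~\ref{sec:pflower} the lower bounds, and Section~\ref{sec:pfflat} the existence of the example.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:pfupper}

Let $\Delta=P-Q$, $\Theta=\|\Delta\|_4^4$ and $\rho_i=\sum_j\Delta_{ij}^2$. The matrix $\Delta$ is skew-symmetric. The variables $\widehat\Delta_{ij}$, $i<j$, are independent, with means $\Delta_{ij}$ and variances at most $1/a$. We use two lemmas.

\begin{lemma}
\label{lem:spectral}
Let $P,Q\in\Mrank$ and $\|\Delta\|_F\ge\epsilon d$. Then:
\begin{itemize}
\item[(a)] $\Theta\ge c\,d^4\epsilon^6/\log^2(2/\epsilon)$;
\item[(b)] $\Theta\ge c\,d^4\epsilon^6$ if $P,Q\in\Mmix$;
\item[(c)] $\sum_i\rho_i^2\le C(d\Theta)^{2/3}$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:moments}
Under the null, $\E T_4=0$ and $\Var\,T_4\le8d^4/a^4$. In general, $\E T_4\ge\Theta-2\sum_i\rho_i^2$ and
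\[
\Var\,T_4\le C\Big(\frac{\Theta^{3/2}}{a}+\frac{d\,\Theta}{a^2}+\frac{d^{5/2}\Theta^{1/2}}{a^3}+\frac{d^4}{a^4}\Big).
\]
\end{lemma}

Suppose $b>0$. Each summand of $T_2$ has mean $\Delta_{ij}^2$ and second moment at most $b^{-1}+a^{-2}$. Summands for distinct unordered pairs are independent. Therefore
\[
\E T_2=\|\Delta\|_F^2\qquad\text{and}\qquad\Var\,T_2\le2d^4(R^{-1}+n^{-2}).
\]
By Chebyshev's inequality, the Type II error is at most $0.02$ whenever $\epsilon^2\ge20(n^{-1}+R^{-1/2})$. For every $b\ge0$, Chebyshev's inequality and Lemma~\ref{lem:moments} bound the Type I error by $0.08+0.02$.

It remains to bound the Type II error when $\epsilon^2\ge C\psi$. If $\psi=1$, the alternative is empty. In the other two cases, write $\Theta=t\,d^2/a^2$. Lemma~\ref{lem:spectral}(a) and (b) give $t\ge cn^2\epsilon^6/\log^2(2/\epsilon)$ and $t\ge cn^2\epsilon^6$ respectively. So $t$ exceeds any prescribed constant once $C$ is large enough. For $t\ge1$, Lemma~\ref{lem:spectral}(c) and Lemma~\ref{lem:moments} give
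\[
\E T_4\ge(1-C't^{-1/3})\Theta\qquad\text{and}\qquad\Var\,T_4\le C't^{-1/2}\Theta^2
\]
for an absolute constant $C'$. The threshold for $T_4$ equals $10\Theta/t$. By Chebyshev's inequality, the Type II error is at most $0.1$ for large $t$. This proves Theorem~\ref{thm:upper}.

\subsubsection{Proof of Lemma~\ref{lem:spectral}}

Since $\cK$ is convex and symmetric, $\Delta\in\cK$.

Fix a ranking $\pi$ and a set $I$ of $m$ items, and let $(S_\pi)_I$ be the submatrix formed by the rows in $I$. We cut the ranking into intervals in rounds, starting from a single interval. In each round, every interval with $j\ge2$ items of $I$ is cut into two intervals with $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$ items of $I$.

The entries of $(S_\pi)_I$ whose row and column are first separated in a given round form rectangles of constant sign. These rectangles have disjoint row sets and disjoint column sets. By the Cauchy--Schwarz inequality, together they have trace norm at most $\sqrt{md}$. After $\lceil\log_2m\rceil$ rounds, the remaining entries form rows with disjoint supports, and so they also have trace norm at most $\sqrt{md}$. Thus
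\begin{equation}
\|(S_\pi)_I\|_1\le(1+\lceil\log_2m\rceil)\sqrt{md}.
\label{eq:rows}
\end{equation}

\emph{Part (a).} Take $I=[d]$ and stop after $h=\lceil2\log_2(2/\epsilon)\rceil$ rounds. At most $2^{-h}d$ nonzero entries remain in each row. Averaging over $\pi$ gives $\Delta=\Delta'+\Delta''$ with
\[
\|\Delta'\|_1\le hd\qquad\text{and}\qquad\|\Delta''\|_F\le2^{-h/2}d\le\tfrac12\|\Delta\|_F .
\]
By H\"older's inequality for Schatten norms,
\[
\tfrac12\|\Delta\|_F^2\le\langle\Delta,\Delta'\rangle\le\|\Delta\|_4\|\Delta'\|_{4/3}\le\|\Delta\|_4\|\Delta'\|_1^{1/2}\|\Delta'\|_F^{1/2}\le\|\Delta\|_4\big(\tfrac32hd\,\|\Delta\|_F\big)^{1/2}.
\]
Hence $\|\Delta\|_F^6\le36h^2d^2\Theta$, which gives (a).

\emph{Part (b).} On $[-2,2]$, the function $f$ agrees with a smooth $2\pi$-periodic function, whose Fourier coefficients are absolutely summable. Each matrix $(e^{\mathrm{i}t(w_i-w_j)})_{i,j}$ has rank one and trace norm $d$. Hence $\|\Delta\|_1\le Cd$, and \eqref{eq:holder} gives (b).

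\emph{Part (c).} Relabel the items so that $\rho_1\ge\dots\ge\rho_d$, and take $I=[m]$. By convexity, \eqref{eq:rows} also holds for $\Delta_I$. Since $\|\Delta_I\|_4\le\|\Delta\|_4$, inequality \eqref{eq:holder} gives
\[
(m\rho_m)^3\le\|\Delta_I\|_F^6\le C\,md\log^2(2m)\,\Theta .
\]
So $\rho_m^2\le C(d\Theta)^{2/3}m^{-4/3}\log^{4/3}(2m)$, and summing over $m$ gives (c).

\subsubsection{Proof of Lemma~\ref{lem:moments}}

For a skew-symmetric matrix $A$, removing the closed walks with $i=l$ or $j=m$ from $\tr A^4=\|A\|_4^4$ gives
\begin{equation}
\sum_{i,j,l,m\ \text{distinct}}A_{ij}A_{jl}A_{lm}A_{mi}=\tr A^4-2\sum_i\Big(\sum_jA_{ij}^2\Big)^2+\sum_{i,j}A_{ij}^4 .
\label{eq:cycles}
\end{equation}
By independence, $\E T_4$ is the left side with $A=\Delta$. This proves both claims about the mean. There are at most $d^4/8$ undirected four-cycles, and each appears eight times in $T_4$ with the same value. Under the null their products are uncorrelated, so $\Var\,T_4\le8d^4/a^4$.

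In general, $T_4$ is a multilinear polynomial in the independent centered variables $\widehat\Delta_{ij}-\Delta_{ij}$, $i<j$. If $8c_F$ is the coefficient of the monomial with edge set $F$, then $\Var\,T_4\le64\sum_{F\ne\emptyset}c_F^2a^{-|F|}$. We use three facts: $\sum_i\rho_i^2\le\|\Delta\Delta^\top\|_F^2=\Theta$, $\|\Delta\|_F^4\le d\Theta$, and $\|\Delta^3\|_F^2\le\Theta^{3/2}$. The set $F$ has one of five shapes.
\begin{itemize}
\item If $F=\{ij\}$, then $|c_F|\le|(\Delta^3)_{ij}|+|\Delta_{ij}|(\rho_i+\rho_j)$. The squares sum to at most $C(\|\Delta^3\|_F^2+\sum_i\rho_i^3)\le C\Theta^{3/2}$.
\item If $F=\{ij,jl\}$, then $|c_F|\le|(\Delta^2)_{il}|+|\Delta_{ij}\Delta_{jl}|$. The squares sum to at most $Cd\Theta$.
\item If $F=\{ij,lm\}$ consists of disjoint edges, then $|c_F|\le|\Delta_{jl}\Delta_{mi}|+|\Delta_{jm}\Delta_{li}|$. The squares sum to at most $C\|\Delta\|_F^4\le Cd\Theta$.
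\item If $F=\{ij,jl,lm\}$, then $|c_F|=|\Delta_{mi}|$. The squares sum to at most $d^2\|\Delta\|_F^2\le d^{5/2}\Theta^{1/2}$.
\item If $F$ is a four-cycle, then $|c_F|=1$. The squares sum to at most $d^4$.
\end{itemize}
Adding the five contributions proves Lemma~\ref{lem:moments}.

\subsection{Proofs of the converse results}
\label{sec:pflower}

\subsubsection{Preliminaries}

We use Le Cam's method. Consider two priors on pairs $(P,Q)$ in $\cM$. Suppose the first is supported on $H_0$, the second gives $H_1$ probability at least $0.9$, and the two laws of the data are within $1/2$ in total variation. Then every test has risk at least $0.4$, so $\epsilon_\cM\ge\epsilon$. Recall also that total variation is at most $\frac12\sqrt{\chi^2}$.

For independent uniform sign vectors $z$ and $z'$, we have
\begin{align}
\E\exp(z^\top Az')&\le\exp(\|A\|_F^2)&&\text{if }\|A\|_\op\le\tfrac12,\label{eq:bilinear}\\
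\E\exp(z^\top Az)&\le\exp(2\,\tr A)&&\text{if }0\preceq A\preceq\tfrac14I.\label{eq:quadratic}
\end{align}
Indeed, $\cosh t\le e^{t^2/2}$ allows us to replace the signs by standard Gaussians. For \eqref{eq:quadratic}, first write $\exp(z^\top Az)=\E_g\exp(\sqrt2\,g^\top A^{1/2}z)$ with $g$ standard Gaussian. The Gaussian integrals equal $\det(I-AA^\top)^{-1/2}$ and $\det(I-2A)^{-1/2}$, and $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$.

Split the items into $U=\{1,\dots,\lfloor d/2\rfloor\}$ and its complement $V$, so that $2d^2/9\le|U||V|\le d^2/4$. For $p\in[1/2,3/4]$ and $A\in\mathbb{R}^{U\times V}$, let $P_p[A]$ be the matrix in which $i\in U$ beats $j\in V$ with probability $p+A_{ij}$, and all comparisons within a group are fair. All our priors are supported on such matrices, so the data within the groups can be ignored. Put $\theta_0=1/300$.

\begin{lemma}
\label{lem:member}
Let $B\in[-1,1]^{U\times V}$ and $|\theta|\le\theta_0$. Below, $u$ ranges over $\{\pm1\}^d$ and $\pi$ over rankings of $[d]$.
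\begin{itemize}
\item[(a)] The matrix $P_{3/4}[\theta B]$ is in the MST class.
\item[(b)] If $B$ is a convex combination of matrices $(u_iu_jS_\pi(i,j))_{i\in U,j\in V}$, then $P_{3/4}[\theta B]\in\Mrank$.
\item[(c)] There is $p\in[1/2,3/4]$, depending only on $f$, such that $P_p[\theta B]\in\Mmix$ whenever $B$ is a convex combination of matrices $(u_iu_j)_{i\in U,j\in V}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Order the items as $1,\dots,d$. All entries above the diagonal are at least $1/2$. If $i<j<l$, then one of the pairs $\{i,j\}$ and $\{j,l\}$ lies within a group, so $\min\{p_{ij},p_{jl}\}=1/2\le p_{il}$.

(b) For $J\subset[d]$, let $S_\pi^J$ be $S_\pi$ with all rows and columns outside $J$ set to zero. Then $S_\pi^J\in\cK$: order $J$ according to $\pi$, order the other items uniformly at random, and place $J$ above or below them with equal probability. For disjoint $J$ and $J'$, the matrix $S_\pi^{J\cup J'}-S_\pi^J-S_\pi^{J'}$ lies in $3\cK$ and retains exactly the entries between $J$ and $J'$.

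Split $U$ and $V$ according to the sign of $u$, and add the four resulting matrices with the appropriate signs. By convexity, the skew-symmetric extension $\bar B$ of $B$, with zeros within the groups, lies in $12\cK$. The extension $\bar E$ of the all-ones matrix lies in $\cK$, by placing $U$ above $V$ and ordering each group uniformly. Hence
\[
2P_{3/4}[\theta B]-\mathbf{1}\mathbf{1}^\top=\tfrac12\bar E+\tfrac12(4\theta\bar B)\in\cK .
\]

(c) For $\sigma\in\{\pm1\}$, let $w_i=(2+\sigma u_i)/4$ on $U$ and $w_j=\sigma u_j/4$ on $V$. After centering, $\|w\|_\infty\le1$. Average the two resulting matrices. The entries within the groups become $1/2$. The entry $(i,j)\in U\times V$ becomes $f(1/2)$ if $u_i=u_j$, and $(f(0)+f(1))/2$ otherwise. To four decimals, these values are $0.6225$ and $0.6155$ for BTL, and $0.6915$ and $0.6707$ for Thurstone. So the average is $P_p[\theta_1(u_iu_j)]$ with $p\in[1/2,3/4]$ and $\theta_1>\theta_0$. The set of matrices $(u_iu_j)_{i\in U,j\in V}$ is closed under negation, and convexity completes the proof.
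\end{proof}

Part (b) also covers the matrices $(u_iu_j)$, by taking $\pi$ to rank $U$ above $V$. The next lemma supplies the term $1/n$ in all three lower bounds.

\begin{lemma}
\label{lem:n}
For a $k$-bounded design, every class in Theorem~\ref{thm:rank}, Theorem~\ref{thm:mix} and Proposition~\ref{prop:mst} has $\epsilon_\cM^2\ge c/(kn)$.
\end{lemma}

\begin{proof}
Let $\theta=\theta_0/\sqrt{kn}$ and $B_{ij}=u_iu_j$ with $u$ uniform. Take $p$ from Lemma~\ref{lem:member}, and let $P=P_p[\theta B]$. Set $Q=P$ under the null and $Q=P_p[-\theta B]$ under the alternative. In the latter case, $\|P-Q\|_F^2=8\theta^2|U||V|\ge\theta^2d^2$.

Let $\nu_\pm$ be the law of the count and the outcomes for one pair with winning probability $p\pm\theta$. With respect to $\nu=(\nu_++\nu_-)/2$, these laws have densities $1\pm g$, where $\int g\,d\nu=0$ and
\[
\delta:=\int g^2d\nu\le\sum\big(\sqrt{\nu_+}-\sqrt{\nu_-}\big)^2\le\mathrm{KL}(\nu_+\|\nu_-)\le25\,\theta^2\,\E K\le25ka\theta^2 .
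\]
Thus $\delta d<10^{-3}$. Take as reference measure the product of copies of $\nu$, one for each pair in $U\times V$ and each population. Under either prior, the density of the data has second moment
\[
\E_{u,u'}\prod_{i\in U,\,j\in V}(1+\delta u_iu_i'u_ju_j')^2\le\E_{u,u'}\exp\Big(2\delta\sum_{i\in U}u_iu'_i\sum_{j\in V}u_ju'_j\Big)\le\exp(\delta^2d^2),
\]
where $u'$ is an independent copy of $u$ and we used \eqref{eq:bilinear}. So both laws are within $0.01$ of the reference measure in total variation.
\end{proof}

In the remaining constructions, the null is $P=Q=P_p[0]$, and the alternative is $P=P_p[0]$ and $Q=P_p[\theta B]$ for a random $B$. Only the second sample is then informative. Let $\E_0$ denote expectation under the null. Let $\xi_{ijt}$ be the indicator that $i\in U$ wins its $t$-th comparison with $j\in V$, standardized to have mean zero and variance one under the null. Given $B$, the likelihood ratio is
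\begin{equation}
\prod_{i\in U,\,j\in V}\ \prod_{t\le k^q_{ij}}\big(1+\sqrt\kappa\,B_{ij}\xi_{ijt}\big),\qquad\text{where }\kappa=\frac{\theta^2}{p(1-p)}\le6\theta^2 .
\label{eq:lr}
\end{equation}
Given the design, distinct multilinear monomials in the $\xi_{ijt}$ are orthonormal under the null.

\subsubsection{Proof of Proposition~\ref{prop:mst}}

Let $p=3/4$, let the $B_{ij}$ be independent uniform signs, and let $\theta^2=(\theta_0/k)^2\min\{1,R^{-1/2}\}$. By Lemma~\ref{lem:member}(a), all the matrices are MST. The separation is $\|P-Q\|_F^2\ge\frac49\theta^2d^2$. Averaging \eqref{eq:lr} over $B$ removes the terms of odd degree from the factor of each pair. Therefore
\[
1+\chi^2=\Big(\E\sum_{m\ \text{even}}\binom Km\kappa^m\Big)^{|U||V|}\le(1+bk^2\kappa^2)^{d^2}\le\exp(Rk^2\kappa^2)\le1.01 .
\]
Together with Lemma~\ref{lem:n}, this proves Proposition~\ref{prop:mst}.

\subsubsection{Proofs of Theorem~\ref{thm:rank} and Theorem~\ref{thm:mix}}

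Let $M\in[-1,1]^{\Omega\times\Omega}$ have size $s$, and let $r$ be a positive integer. Given a label $\ell_i\in\Omega$ and a vector $z_i\in\{\pm1\}^r$ for each item, define
\begin{equation}
G_{ij}=\frac{\langle z_i,z_j\rangle}{r}\quad(i,j\in[d]),\qquad\quad B_{ij}=M(\ell_i,\ell_j)\,G_{ij}\quad(i\in U,\ j\in V).
\label{eq:latent}
\end{equation}
The following lemma converts a large value of $\Gamma(M)$ into a lower bound for testing.

\begin{lemma}
\label{lem:latent}
There are absolute constants $n_0$ and $c>0$ with the following property. Let the design be $k$-bounded, with $n\ge n_0$ and $R\le n^2$. Suppose that
\[
s\le n^{0.01},\qquad\|M\|_F^2\ge s,\qquad1\le\Gamma_0\le\min\{\Gamma(M),\log^2n\}.
\]
Suppose also that for some $p\in[1/2,3/4]$, the class $\cM$ contains $P_p[\theta B]$ for all $|\theta|\le\theta_0$ and all $B$ of the form \eqref{eq:latent}. Then
\[
\epsilon_\cM^2\ge\frac{c}{k^2}\,\eta_*,\qquad\text{where }\eta_*=\min\big\{(\Gamma_0/n^2)^{1/3},R^{-1/2}\big\}.
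\]
\end{lemma}

If $R>n^2$, or if $n$ is below an absolute constant, both theorems follow from Lemma~\ref{lem:n}. We may therefore assume that $R\le n^2$ and $n$ is large.

For Theorem~\ref{thm:mix}, take $s=1$, $M=(1)$ and $\Gamma_0=1$. Then $B$ is the average over $t\in[r]$ of the matrices $(z_{it}z_{jt})$, so Lemma~\ref{lem:member}(c) applies. Lemmas~\ref{lem:n} and~\ref{lem:latent} give the theorem.

For Theorem~\ref{thm:rank}, take $M$ from Theorem~\ref{thm:flat}, where $h$ is the largest integer with $2^{5\cdot4^h}\le n^{0.01}$. Then $4^h\ge(\log n)/2000$, so we may take $\Gamma_0=c\log^2n$. It remains to check membership in $\cM$. Draw $(u,\pi)$ as in \eqref{eq:srm}, and independently draw $t$ uniformly from $[r]$. Give item $i$ the sign $\tilde u_i=u(\ell_i)z_{it}$. Let $\tilde\pi$ rank the items as $\pi$ ranks their labels, with ties broken uniformly at random. Then $\E[\tilde u_i\tilde u_jS_{\tilde\pi}(i,j)]=B_{ij}$, both sides being zero when $\ell_i=\ell_j$. By Lemma~\ref{lem:member}(a) and (b), $P_{3/4}[\theta B]$ is MST and lies in $\Mrank$. Lemmas~\ref{lem:n} and~\ref{lem:latent} give the lower bound, and Theorem~\ref{thm:upper} gives the matching upper bound.

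\subsubsection{Proof of Lemma~\ref{lem:latent}}

Throughout, $o(1)$ refers to $n\to\infty$ and is uniform in all other parameters. Recall that $d\ge n$. Draw all labels and vectors independently and uniformly, and set
\[
\theta=\frac{\theta_0}{k},\qquad r=\Big\lceil\frac{\|M\|_F^2}{s^2\eta_*}\Big\rceil,\qquad\eta=\E B_{ij}^2=\frac{\|M\|_F^2}{s^2r}.
\]
We have $1/s\le\|M\|_F^2/s^2\le1$ and $\eta_*\ge1/n$. For large $n$, it follows that
\begin{equation}
\eta_*/2\le\eta\le\eta_*,\qquad n^{0.65}\le r\le d,\qquad R/r^2\le s^2\le n^{0.02}.
\label{eq:params}
\end{equation}

\paragraph{Step 1: Separation.}
Entries of $B$ in different rows and different columns are independent, and $\E B_{ij}^4\le3/r^2$. Hence $\|B\|_F^2$ has mean $|U||V|\eta$ and variance at most $3d|U||V|/r^2$. Since $\eta\ge1/(sr)$, the probability that $\|B\|_F^2$ is below half its mean is at most $Cs^2/d=o(1)$. Outside this event,
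\[
\|P-Q\|_F^2=2\theta^2\|B\|_F^2\ge\theta^2\eta_*d^2/9 .
\]
It remains to show that the two laws of the data are within $1/2$ in total variation.

\paragraph{Step 2: Decomposing the likelihood ratio.}
Let $\Lambda_{ij}$ consist of the terms of degree at most two in the factor of \eqref{eq:lr} for the pair $(i,j)$:
\[
\Lambda_{ij}=1+\sqrt\kappa\,B_{ij}\sum_t\xi_{ijt}+\kappa B_{ij}^2\sum_{t<t'}\xi_{ijt}\xi_{ijt'} .
\]
Since $|\sqrt\kappa\,\xi_{ijt}|\le4\theta=1/(75k)$, this is a probability density bounded below by $1/2$. The $\chi^2$ divergence of the true law for this pair from the law with density $\Lambda_{ij}$ is therefore at most
\[
2\,\E\sum_{m\ge3}\binom Km\kappa^mB_{ij}^{2m}\le bB_{ij}^6 ,
\]
where the expectation is over $K$.

Let $L_B=\prod_{i,j}\Lambda_{ij}$ and $L=\E_BL_B$. The KL divergence is at most $\chi^2$, is additive over pairs, and is jointly convex. Also $\E B_{ij}^6\le15/r^3$. So the KL divergence of the law of the data under the alternative from the law with density $L$ is at most $4R/r^3=o(1)$. By Pinsker's inequality, it suffices to show that $\E_0|L-1|\le0.11+o(1)$.

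Write $L_B^{(m)}$ for the part of $L_B$ of degree $m$ in the variables $\xi$. Parts of different degrees are orthogonal. For any $B$, $B'$ and $t\ge0$,
\begin{equation}
\sum_mt^m\,\E_0\big[L_B^{(m)}L_{B'}^{(m)}\big]=\prod_{i\in U,\,j\in V}\big(1+t\omega_1B_{ij}B'_{ij}+t^2\omega_2(B_{ij}B'_{ij})^2\big),
\label{eq:gen}
\end{equation}
where $\omega_1=\kappa\,\E K\le a/100$ and $\omega_2=\kappa^2\,\E\binom K2\le b/100$.

Let $Z$ be the $d\times r$ matrix with rows $z_i$. As $r\le d$, there is an absolute constant $C_1$ such that the event $\cE=\{\|Z\|_\op^2\le C_1d\}$ has probability at least $1-2e^{-d}$ \citep[Theorem 4.4.5]{vershynin}. On $\cE$,
\begin{equation}
\|G\|_\op\le C_1d/r\qquad\text{and}\qquad\|G\|_F^2\le\|G\|_\op\,\tr G\le C_1d^2/r .
\label{eq:gram}
\end{equation}

Let $\widetilde L=\E_B[L_B\ind_\cE]$ and $D=\lfloor n^{3/4}\rfloor$. Superscripts $\le D$ and $>D$ denote the parts of the corresponding degrees, and $\|\cdot\|$ is the $L^2$ norm under the null. Then
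\begin{equation}
\E_0|L-1|\le\Pr(\cE^c)+\|\widetilde L^{\le D}-L^{\le D}\|+\|\widetilde L^{>D}\|+\|L^{\le D}-1\| .
\label{eq:split}
\end{equation}
The first term is $o(1)$. For the second, \eqref{eq:gen} with $B'=B$ and $t=d^{-2}$ gives $\|L_B^{\le D}\|^2\le e\,d^{2D}$ for every $B$. So the second term is at most $4e^{-d}d^D$, which is $o(1)$ because $D\le d^{3/4}$. Steps 3 and 4 bound the other two terms.

\paragraph{Step 3: High degrees.}
Let primes denote an independent copy of the labels and vectors. Apply \eqref{eq:gen} with $t=2$, where all factors are positive. Using $1+x\le e^x$ and the Cauchy--Schwarz inequality, we get
\begin{equation}
2^D\|\widetilde L^{>D}\|^2\le\Big(\E\,\ind_{\cE'}\,e^{4\omega_1\langle B,B'\rangle}\Big)^{1/2}\Big(\E\,\ind_\cE\ind_{\cE'}\,e^{8\omega_2\sum_{i\in U,j\in V}(G_{ij}G'_{ij})^2}\Big)^{1/2}.
\label{eq:high}
\end{equation}

For the first expectation, condition on both sets of labels and on a value of $Z'$ for which $\cE'$ holds. Let $A_{ij}=M(\ell_i,\ell_j)M(\ell_i',\ell_j')G'_{ij}$ on $U\times V$, so that
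\[
\langle B,B'\rangle=\frac1r\sum_{t=1}^r\sum_{i\in U,\,j\in V}z_{it}A_{ij}z_{jt}.
\]
Partition the rows of $A$ into at most $s^2$ blocks according to $(\ell_i,\ell_i')$. Each block is a submatrix of $G'$ times a diagonal matrix with entries in $[-1,1]$. By \eqref{eq:gram}, $\|A\|_\op\le C_1s^2d/r$, and also $\|A\|_F^2\le C_1d^2/r$. By \eqref{eq:params}, $4\omega_1\|A\|_\op/r\le C_1s^2n/r^2=o(1)$. We may therefore apply \eqref{eq:bilinear} to each of the $r$ independent columns of $Z$. The first expectation is at most
\[
\exp(16\omega_1^2\|A\|_F^2/r)\le\exp(Cn^2/r^2)\le\exp(Cn^{0.7}).
\]

For the second expectation, condition on $Z'$ and on $(z_i)_{i\in U}$. Replace $\cE$ by the larger event $\{\sum_{i\in U}z_iz_i^\top\preceq C_1d\,I\}$, which does not involve $(z_j)_{j\in V}$. The exponent equals $\sum_{j\in V}z_j^\top A_jz_j$, where
\[
A_j=\frac{8\omega_2}{r^2}\sum_{i\in U}(G'_{ij})^2z_iz_i^\top\succeq0 .
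\]
Here $\|A_j\|_\op\le C_1R/(dr^2)=o(1)$ and $\sum_j\tr A_j\le8\omega_2\|G'\|_F^2/r\le C_1R/r^2$. By \eqref{eq:quadratic}, the second expectation is at most $\exp(Cn^{0.02})$.

Substituting into \eqref{eq:high} gives $\|\widetilde L^{>D}\|^2\le2^{-D}\exp(Cn^{0.7})=o(1)$.

\paragraph{Step 4: Low degrees.}
Let $F$ denote a bipartite multigraph between $U$ and $V$, with multiplicities $F_{ij}\le2$ and with its isolated vertices removed. Suppose it has $m_1$ single edges and $m_2$ double edges, and put $m=m_1+2m_2$. Define
\[
\tau(F)=\E\prod_{i,j}B_{ij}^{F_{ij}}\qquad\text{and}\qquad\mathrm{wt}(F)=\omega_1^{m_1}\omega_2^{m_2}\tau(F)^2 .
\]
By \eqref{eq:gen}, $\|L^{\le D}\|^2$ is the sum of $\mathrm{wt}(F)$ over all $F$ with $m\le D$. The weights are non-negative and multiply over connected components. Therefore
\begin{equation}
1+\|L^{\le D}-1\|^2=\|L^{\le D}\|^2\le\exp\Big(\sum_{F\ \text{connected},\ 1\le m\le D}\mathrm{wt}(F)\Big).
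\label{eq:connected}
\end{equation}

A double edge has $\tau=\eta$, and a four-cycle has $\tau=\|M\|_4^4/(s^4r^3)=\eta^3/\Gamma(M)$. By the definition of $\eta_*$, these two shapes contribute at most
\begin{equation}
d^2\omega_2\eta^2+d^4\omega_1^4\frac{\eta^6}{\Gamma(M)^2}\le10^{-2}R\eta_*^2+10^{-8}\Big(\frac{n^2\eta_*^3}{\Gamma_0}\Big)^2\le10^{-2}+10^{-8}.
\label{eq:mainterms}
\end{equation}
We now show that all other connected multigraphs together contribute $o(1)$.

\emph{Bounding $\tau(F)$.} Let $F$ be connected with $v$ vertices. Give its $m$ edges independent uniform colors from $[r]$. Expanding the inner products shows that $\tau_0(F):=\E\prod G_{ij}^{F_{ij}}$ is the probability that every color appears an even number of times at every vertex. The labels are independent of the vectors, so $|\tau(F)|\le\tau_0(F)$. We may thus assume that all degrees are even, and then $v\le m$.

In a coloring of this kind, the edges at each vertex can be matched in pairs of equal color. There are $\prod_i(\deg i-1)!!$ ways to choose a matching at every vertex. Each choice partitions the edges into closed trails. If there are $j$ trails, all matched edges have equal colors with probability $r^{j-m}$.

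At most $m_2$ of the trails have length two, and the others have length at least four. Hence
\[
j\le\gamma:=m_2+m_1/4 .
\]
Edge-disjoint closed trails are also linearly independent in the cycle space of $F$, which has dimension $m-v+1$. So $j\le g:=\min\{\gamma,\,m-v+1\}$. Since $((2l-1)!!)^2\le(2l)!$, a union bound gives
\begin{equation}
\tau(F)^2\le r^{2g-2m}\prod_i(\deg i)! .
\label{eq:tau}
\end{equation}

\emph{Counting multigraphs.} Fix $(m_1,m_2,v)$. There are at most $d^v/v!$ vertex sets. For each, there are at most $2^m$ ways to assign positive even degrees summing to $2m$. Given the degrees, consider the $m!$ bijections between the half-edges in $U$ and the half-edges in $V$. Each $F$ arises from exactly $2^{-m_2}\prod_i(\deg i)!$ of them. So the sum of $\prod_i(\deg i)!$ over all $F$ with these degrees and with $m_2$ double edges is at most $2^{m_2}m!$.

We combine this with \eqref{eq:tau}, using $m!/v!\le m^{m-v}$, $2\omega_1\le a$ and $8\omega_2\le b$. The total weight for the triple $(m_1,m_2,v)$ is at most
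\begin{align*}
a^{m_1}b^{m_2}d^vm^{m-v}r^{2g-2m}
&=n^{m_1}R^{m_2}r^{2g-2m}(m/d)^{m-v}\\
&\le n\cdot n^{m_1}R^{m_2}r^{-2m}(r^2m/n)^{g}\\
&\le n\,\big(n/r^{3/2}\big)^{m_1}\big(R/r^2\big)^{m_2}(m/n)^\gamma\\
&\le n\,\big(m\,n^{-0.9}\big)^\gamma .
\end{align*}
The first inequality uses $m\le n\le d$ and $m-v\ge g-1$. The second uses $r^2\ge n$ and $g\le\gamma$. The third uses $n/r^{3/2}\le n^{0.025}$ and $R/r^2\le n^{0.1}$, which follow from \eqref{eq:params}.

\emph{Summing.} The single edges of $F$ form a simple bipartite graph with even degrees, so $m_1\in\{0,4,6,8,\dots\}$. Hence $\gamma\ge3/2$ unless $F$ is a double edge or a four-cycle. Moreover, $\gamma\ge m/4$ always, and $m\,n^{-0.9}\le n^{-0.15}$ for $m\le D$. There are at most $m^2$ triples for each $m$. Treating $m\le40$ and $m>40$ separately, the remaining multigraphs contribute at most
\[
Cn^{1-1.35}+\sum_{m>40}m^2n^{1-3m/80}=o(1).
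\]

By \eqref{eq:connected} and \eqref{eq:mainterms}, $\|L^{\le D}-1\|\le0.11$ for large $n$. Inequality \eqref{eq:split} now gives $\E_0|L-1|\le0.11+o(1)$. This proves Lemma~\ref{lem:latent}.

\subsection{Proof of Theorem~\ref{thm:flat}}
\label{sec:pfflat}

A signed ranking mixture $M$ is real and skew-symmetric, with entries in $[-1,1]$. Let $\lambda(M)$ be a uniformly chosen eigenvalue, counted with multiplicity, of the Hermitian matrix $\mathrm{i}M$. Then
\[
\E\lambda(M)=0,\qquad\E\lambda(M)^2=\frac{\|M\|_F^2}{s},\qquad\Gamma(M)=\frac{(\E\lambda(M)^2)^3}{\E\lambda(M)^4}.
\]
We first describe the two operations.

\begin{lemma}
\label{lem:ops}
Let $M$ and $M'$ be signed ranking mixtures.
\begin{itemize}
\item[(a)] The matrix $M\otimes I+I\otimes M'$ is a signed ranking mixture.
\item[(b)] Let $q=2^h$ with $h\ge1$. There is a symmetric matrix $W_q$ of size $q^{2(q-1)}$ such that $W_q\otimes M$ is a signed ranking mixture. A uniformly chosen eigenvalue of $W_q$ is distributed as $1/q+qN$, where $N\sim\mathrm{Bin}(q-1,q^{-2})$.
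\end{itemize}
\end{lemma}

\begin{proof}
Let $(u,\pi)$ represent $M$ on $\Omega$ as in \eqref{eq:srm}.

(a) Let $(u',\pi')$ be an independent representation of $M'$. Give $(x,x')$ the sign $u(x)u'(x')$, and rank these pairs lexicographically, first by $\pi$ and then by $\pi'$. The signs satisfy the first condition in \eqref{eq:srm}. The entry for $(x,x')$ and $(y,y')$ is $M(x,y)\,\ind\{x'=y'\}$ if $x\ne y$, and $M'(x',y')$ if $x=y$. Since $M$ has zero diagonal, this is the stated matrix.

(b) Let $\Omega'$ be the set of tuples $x'=(x'_t)$ with entries in $[q^2]$, indexed by the $q-1$ nonzero vectors $t\in\mathbb{F}_2^h$. For each such $t$, let $g_t:[q^2]\to\mathbb{F}_2^h$ be a uniformly random function, independent of everything else. Define a hash value and a sign by
\[
\phi(x')=\sum_{t\ne0}g_t(x'_t)\qquad\text{and}\qquad u'(x')=\prod_{t\ne0}(-1)^{t\cdot g_t(x'_t)} .
\]
Fix $x'$ and $y'$, and put $\delta_t=g_t(x'_t)+g_t(y'_t)$. These variables are independent. Each is zero if $x'_t=y'_t$, and uniform on $\mathbb{F}_2^h$ otherwise. So for every $t_0\in\mathbb{F}_2^h$,
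\begin{equation}
\E\prod_{t\ne0}(-1)^{(t+t_0)\cdot\delta_t}=\ind\{x'_t=y'_t\text{ for all nonzero }t\ne t_0\}=:J_{t_0}(x',y').
\label{eq:char}
\end{equation}
Taking $t_0=0$ gives $\E[u'(x')u'(y')]=\ind\{x'=y'\}$. Next, we have
\[
\ind\{\phi(x')=\phi(y')\}=\frac1q\sum_{t_0\in\mathbb{F}_2^h}\ \prod_{t\ne0}(-1)^{t_0\cdot\delta_t}.
\]
Together with \eqref{eq:char}, this shows that
\[
W_q(x',y'):=\E\big[u'(x')u'(y')\,\ind\{\phi(x')=\phi(y')\}\big]=\frac1q\sum_{t_0\in\mathbb{F}_2^h}J_{t_0}(x',y').
\]
Here $J_0=I$. For $t_0\ne0$, the matrix $J_{t_0}$ acts as the $q^2\times q^2$ all-ones matrix on the tensor factor $t_0$, and as the identity on the other factors. The all-ones matrix has one eigenvalue $q^2$, and its other eigenvalues are zero. This gives the stated law of the eigenvalues of $W_q$.

Now give $(x',x)\in\Omega'\times\Omega$ the sign $u'(x')u(x)$. These signs satisfy the first condition in \eqref{eq:srm}. Rank the pairs lexicographically by three keys:
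\begin{enumerate}
\item the hash value $\phi(x')$, under an independent uniformly random ranking of $\mathbb{F}_2^h$;
\item the element $x$, under $\pi$;
\item the tuple $x'$, under an independent uniformly random ranking of $\Omega'$.
\end{enumerate}
A comparison decided by the first or third key is a fair coin given $(u,\pi)$ and the functions $g_t$. It therefore contributes zero to the expectation in \eqref{eq:srm}. The entry for $(x',x)$ and $(y',y)$ is thus
\[
\E\big[u'(x')u'(y')\,\ind\{\phi(x')=\phi(y')\}\,u(x)u(y)S_\pi(x,y)\big]=W_q(x',y')\,M(x,y).\qedhere
\]
\end{proof}

\paragraph{Moments of the multiplier.}
Let $w=1/q+qN$ as in Lemma~\ref{lem:ops}(b). Then $\E w=1$ and $\E w^2\ge q^2\,\E N=q-1$. The $j$-th factorial moment of $N$ is at most $q^{-j}$, so
\[
\E N^4\le q^{-1}+7q^{-2}+6q^{-3}+q^{-4}\le q^{-1}(1+14/q).
\]
By Minkowski's inequality, $(\E w^4)^{1/4}\le q^{3/4}(1+5/q)$. Since $q\ge2$, we obtain
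\begin{equation}
\E w^2\ge q\,e^{-2/q},\qquad\E w^4\le q^3e^{20/q},\qquad\frac{\E w^4}{(\E w^2)^2}\ge\E w^2\ge\frac q2 .
\label{eq:w}
\end{equation}
The last chain uses H\"older's inequality in the form $(\E w^2)^3\le(\E w)^2\,\E w^4$.

\paragraph{The recursion.}
Let $M_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. This is a signed ranking mixture: take a uniform sign $\sigma$, and set $u=(1,\sigma)$ and $S_\pi(1,2)=\sigma$. For $h\ge1$, combine four copies of $M_{h-1}$ by Lemma~\ref{lem:ops}(a), and then apply Lemma~\ref{lem:ops}(b) with $q=2^h$. Call the result $M_h$. Then $\lambda(M_h)$ is distributed as
\[
w\,(\lambda_1+\lambda_2+\lambda_3+\lambda_4),
\]
where the $\lambda_j$ are copies of $\lambda(M_{h-1})$ and all five variables are independent.

The size $s_h$ of $M_h$ satisfies $\log_2s_h\le4\log_2s_{h-1}+2h\,2^h$. Hence
\[
4^{-h}\log_2s_h\le1+\sum_{j\ge1}2j\,2^{-j}=5 .
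\]

Let $\alpha_h=\E\lambda(M_h)^2$ and $\beta_h=\E\lambda(M_h)^4$. Then $\alpha_0=\beta_0=1$, and
\[
\alpha_h=4\alpha_{h-1}\,\E w^2,\qquad\beta_h=(4\beta_{h-1}+36\alpha_{h-1}^2)\,\E w^4 .
\]
In particular $\alpha_h\ge1$, which means that $\|M_h\|_F^2\ge s_h$.

Since $\beta_{h-1}\ge\alpha_{h-1}^2$, the recursion and \eqref{eq:w} give $\beta_h/\alpha_h^2\ge\E w^4/(\E w^2)^2\ge2^{h-1}$. The bound $\beta_h/\alpha_h^2\ge2^{h-1}$ also holds for $h=0$. Applying it at level $h-1$ gives $\alpha_{h-1}^2\le4\beta_{h-1}/q$, and so $\beta_h\le4e^{36/q}\beta_{h-1}\,\E w^4$. Using \eqref{eq:w} again,
\[
\Gamma(M_h)=\frac{\alpha_h^3}{\beta_h}\ge\frac{64\,q^3e^{-6/q}}{4e^{36/q}\,q^3e^{20/q}}\,\Gamma(M_{h-1})=16\,e^{-62/2^h}\,\Gamma(M_{h-1}).
\]
Since $\Gamma(M_0)=1$ and $\sum_{h\ge1}2^{-h}=1$, we conclude that $\Gamma(M_h)\ge e^{-62}16^h$. This proves Theorem~\ref{thm:flat}.

\section{Discussion and open problems}
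\label{sec:disc}

With one comparison per pair, the assumption that respondents hold rankings makes two-sample testing possible, but at a polynomially slower rate than two comparisons per pair would give. For bounded designs in which a constant fraction of all pairs is repeated, the same assumption improves the rate by at most a constant factor. Its value thus depends strongly on the design.

Several questions remain. First, we have not optimized constants. Those in Theorem~\ref{thm:flat} are very small, so the logarithmic gap between $\Mrank$ and $\Mmix$ is a statement about rates, and we do not know whether it is visible at practical sizes. Second, our lower bounds deteriorate with $k$, and it would be useful to know the rate for unbounded or non-uniform designs. Third, respondents may rank blocks of more than two items, with no pair appearing in two blocks. Our construction controls only pairwise marginals, so it does not cover this case.

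Finally, we have not treated strong stochastic transitivity. With one comparison per pair, the estimator of \citet{shah} yields a test at the rate $1/d$ up to logarithmic factors, but that estimator is not known to be efficiently computable. \citet{rastogi} prove a computational lower bound of nearly the same order, while their efficient test needs $k\ge2$. We do not know whether a polynomial-time test attains this rate without repeated comparisons.

\end{document}
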